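# A Quasi-Polynomial Approximation Scheme for Lipschitz Objectives of the Value Distribution in Acyclic Dirichlet MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior over Markov decision processes assigns to each policy a distribution of expected returns, its value distribution. We study how to optimize a function of this distribution without assuming concavity or risk aversion. We consider acyclic tabular problems with returns in $[0,1]$ and independent Dirichlet posteriors. The positive Dirichlet parameters must be at least a fixed constant, and sum to at least $n$ at each uncertain state-action pair. For every fixed $\varepsilon>0$ and any horizon, we compute in quasi-polynomial time a list of finite-memory policies that approximates the value distribution of every Markov policy within $2$-Wasserstein distance $\varepsilon/\sqrt n$. One list therefore competes with the best Markov policy for every Lipschitz objective, including optimistic ones. For mean plus standard deviation, we prove that a small constant error is NP-hard to achieve if the output must be Markov, and that inverse-polynomial error is NP-hard even with memory.

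## 1. Introduction

In model-based Bayesian reinforcement learning (RL), the expected return of a policy is random because the Markov decision process (MDP) is unknown. Different tasks depend on different parts of its distribution. Safe deployment concerns the lower tail, while exploration concerns the upper tail or the spread.

Luis et al. (2023b) propose one method for all these tasks: learn the value distribution, then optimize an arbitrary differentiable function of it. Their experiments include the optimistic objective of mean plus standard deviation. Their theory concerns policy evaluation, in acyclic MDPs with independent transition posteriors. It leaves open whether the optimization problem admits an efficient global approximation under these assumptions.

There are two obstacles. First, the objective is not concave in the policy. Second, a backup needs the *joint* law of the successors' values. Suppose a state splits evenly between two successors, each leading to a coin with a uniformly distributed success probability. Its value has variance $1/12$ if the two coins are the same and $1/24$ if they are independent, although the marginals agree. Optimization thus appears to require a search over joint laws in as many dimensions as there are states.

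We show that polylogarithmically many dimensions suffice, however long the horizon.

**Our contribution.** We work with acyclic MDPs, returns in $[0,1]$, and independent Dirichlet posteriors with parameters bounded below and total weights at least $n$. We prove three results.

1. In quasi-polynomial time, one can cover the value distributions of all Markov policies to accuracy $\varepsilon/\sqrt n$, using policies that remember one past transition (Theorem 1). This gives an approximation scheme for every Lipschitz objective. The uncertainty itself has scale $1/\sqrt n$, so the guarantee is informative for both small and large counts.
2. For Lipschitz objectives that commute with translations, competing with all history-dependent policies adds only $O(1/n)$ to the error (Proposition 1).
3. Requiring a Markov output, or inverse-polynomial accuracy, makes the problem NP-hard (Theorem 2).

The exponents are large. Our results concern complexity, and we do not propose the algorithm for practical use.

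### 1.1 Related work

**Bayesian RL.** Dearden et al. (1999) propagate Dirichlet uncertainty to values by sampling. Uncertainty Bellman equations bound or compute the variance of the value (O'Donoghue et al., 2018; Luis et al., 2023a). Luis et al. (2023b) learn its quantiles and improve the policy by gradient steps. We take the problem and its structural assumptions from that work.

**Uncertainty-Aware Policy Optimization.** For general posteriors, it is NP-hard to optimize a percentile (Delage and Mannor, 2010), the mean (Steimle et al., 2021), or a combination of mean and conditional value-at-risk (CVaR) (Lobo et al., 2020). Delage and Mannor also give a cone program for Gaussian reward uncertainty and a large-sample approximation for Dirichlet transitions. Lobo et al. (2023) optimize a lower bound on a percentile. Their asymptotic loss bound has order $n^{-1/2}$, with a coefficient that grows with the horizon and the number of states. Benyamine et al. (2026) show that, for static uncertainty, the only non-constant monotone law-invariant objectives satisfying ordinary Bellman equations are the worst case and the best case. We know of no published approximation scheme for general objectives at unbounded horizon.

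**Techniques.** Our random marking scheme is related to skip lists (Pugh, 1990) and sampled hubs for shortest paths (Ullman and Yannakakis, 1991). We combine Lindeberg replacement with hypercontractivity, as in Mossel et al. (2010), and build covers by matching moments, as in Daskalakis and Papadimitriou (2015). Our search uses the recursive greedy method of Chekuri and Pál (2005). Li et al. (2024) proved a guarantee of the same type as Lemma 3 for robust paths.

## 2. Background & Notation

We write $w_p$ for the $p$-Wasserstein distance. For a distribution $p$ and a function $\phi$, we write $p\phi=\sum_y p(y)\phi(y)$.

### 2.1 Markov Decision Processes

The MDP is finite, with initial state $s_0$ and terminal state $s_T$. A *row* is a pair $x=(s,a)$ with $s\ne s_T$. It has a known reward $r_x$ and a known set $\mathcal S_x$ of possible successors.

**Assumption 1 (Acyclicity).** The states can be ordered so that every successor comes later than its predecessor.

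**Assumption 2 (Bounded Returns).** Rewards are nonnegative and sum to at most one along every path.

We number the rows $1,\dots,L$ consistently with this order. An auxiliary row $0$ has reward zero and leads to $s_0$. Time-indexed finite-horizon MDPs with bounded nonnegative rewards satisfy both assumptions after rescaling, with any discount absorbed into the rewards.

### 2.2 Bayesian RL

Let $P_x$ be the random transition distribution of row $x$, with mean $\bar p_x$.

**Assumption 3 (Independent Dirichlet Rows).** The rows are independent. Each is either known or Dirichlet on at least two successors, with parameters $\alpha_{x,y}\ge\alpha>0$ and total weight $n_x=\sum_y\alpha_{x,y}\ge n$.

Uniform priors give $\alpha=1$ for every data set. The choice $n=2\alpha$ is always valid, so no minimum amount of data is required. All input numbers are rational. Let $N\ge3$ be an integer upper bound on the input length, on $n$, and on $\sum_{x=0}^L|\mathcal S_x|$.

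With $Z$ denoting the return, the value of a policy is $V^\pi=\mathbb E^\pi[Z\mid P]$. Its law $\mu^\pi$ is the *value distribution*. A *Markov* policy draws its action from a distribution that depends only on the current state.

No trajectory uses a row twice. Averaging trajectory probabilities over $P$ therefore gives their probabilities in the *mean model* $\bar p$.

## 3. Relay Policies

This section replaces a Markov policy by a description with a small interface between past and future. Formal proofs are in Appendix A.

**Definition 1.** A *leg* is a pair $\ell=(i,y)$ with $y\in\mathcal S_i$. A *relay policy* stores one leg, initially $(0,s_0)$. Using this leg and the current state, it jointly draws an action and a decision whether to *mark* the step. After a marked step at row $j$ with successor $y'$, it stores $(j,y')$. Unmarked steps leave its memory unchanged.

Consider one leg $\ell=(i,y)$ in the mean model. Let $h_x$ be the probability that it ends with a mark at $x$, and $e_x$ the probability that it passes $x$ unmarked. The possible pairs form the polytope
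$$
\mathcal Q_\ell=\Big\{(h,e)\ge0:\ \sum_a(h+e)_{(s,a)}=\mathbb 1\{s=y\}+\sum_xe_x\bar p_x(s)\quad\text{for all }s\ne s_T\Big\}.
$$
Every point is realized by normalizing its entries at each state. Hence a choice of $(h^\ell,e^\ell)\in\mathcal Q_\ell$ for every leg specifies a relay policy. Different legs need not agree with each other.

Let $\nu_\ell$ be the probability of starting leg $\ell$ in the mean model. The probability of an unmarked visit to $x$ is
$$
u_x=\sum_\ell\nu_\ell e^\ell_x. \tag{1}
$$
The policy is *$\delta$-light* if $\max_xu_x\le\delta$. It has *width* at most $K$ if, for every $i$, the legs belonging to rows $0,\dots,i$ can together end at no more than $K$ rows after $i$.

**Lemma 1 (Sparse Marking).** For every Markov policy and $\delta\in(0,1]$, there is a $\delta$-light relay policy of width $O(\delta^{-1}\log^2N)$ with the same action probabilities.

Lightness is a condition on each row separately, and a trajectory may still contain many unmarked steps. The next lemma shows that their effects do not accumulate with the horizon. Define the *reduced value* $\tilde V$ as the expected return when marked steps use $P$ and unmarked steps use $\bar p$.

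**Lemma 2 (Reduction).** There is $c=c(\alpha)>0$ with the following property. For every $\delta$-light relay policy with $\delta\le1$, and every $\psi$ with $1$-Lipschitz derivative,
$$
|\mathbb E\psi(V)-\mathbb E\psi(\tilde V)|\le\frac{\delta^{c/2}}{2n},
\qquad
w_1(V,\tilde V)\le\frac{2\delta^{c/4}}{\sqrt n}.
$$
Moreover, $\mathbb EV=\mathbb E\tilde V$. For $\alpha\ge1$ one can take $c=1/3$.

The reduced value obeys an exact recursion. Order the legs lexicographically, and for $\ell=(i,y)$ put
$$
B_\ell=\frac{P_i(y)}{\sum_{y'\ge y}P_i(y')}.
$$
By stick-breaking, these are independent Beta variables or constants.

Consider vectors with one coordinate per row and an extra coordinate $\star$ for reward. The *output* $o^\ell$ of the leg has entries $o^\ell_j=h^\ell_j$ and $o^\ell_\star=r_i+\sum_xe^\ell_xr_x$. Start from the unit vector $b=\mathbf 1_0$ and process the legs in order:
$$
b\leftarrow M_\ell b:=b+B_\ell b_i(o^\ell-\mathbf 1_i). \tag{2}
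$$
Here $B_\ell b_i$ is the probability of starting leg $\ell$ under the reduced dynamics. Thus $\nu_\ell=\mathbb EB_\ell\,\mathbb Eb_i$, and at the end $b_\star=\tilde V$.

Since $M_\ell$ is independent of the current vector, the moment tensors $m^{(l)}=\mathbb E[b^{\otimes l}]$ satisfy
$$
m^{(l)}\leftarrow\mathbb E[M_\ell^{\otimes l}]\,m^{(l)}. \tag{3}
$$
At width $K$, at most $K+2$ coordinates are active at any time.

## 4. Computing a Cover of Value Distributions

Fix a width $K$, a number of moments $k$, a lightness level $\delta$, and a grid spacing $\zeta$. We build a layered graph with one step per leg.

- A **vertex** is a collection of tensors $\hat m^{(1)},\dots,\hat m^{(k)}$ with entries in $[0,1]\cap\zeta\mathbb Z$, supported on a common set of at most $K+2$ coordinates. The source holds the moments of $\mathbf 1_0$.
- An **edge** for leg $\ell=(i,y)$ specifies a grid vector $\hat o$ with entries in $[0,1]$, at most $K+1$ of them nonzero. Its head is obtained by applying (3) with $\hat o$ in place of $o^\ell$ and rounding down. We omit the edge if the result is not a vertex.
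- A **label** of that edge is a point $(h,e)\in\mathcal Q_\ell$ whose output satisfies $\hat o\le o\le\hat o+\zeta$ and whose *load*
$$
z=\delta^{-1}\,\mathbb E[B_\ell]\,\hat m^{(1)}_i\,e
$$
lies in $[0,1]^L$. Here $\hat m$ is the tail vertex.

The labels of an edge form a polytope. A labelled path through all layers defines a relay policy, and its endpoint approximates the moments of $\tilde V$.

To use Lemma 2, we need a path whose total load is small in all $L$ coordinates. Storing the load in the vertices would make the graph exponentially large, so we control it with weights. Let $T=\lceil\log_2N\rceil$. For a labelled path $\Gamma$ and weights $\omega\ge0$, define
$$
\Pi_x(\Gamma)=\prod_{\text{loads }z\text{ on }\Gamma}\Big(1+\frac{z_x}{T+1}\Big),
\qquad
S_\omega(\Gamma)=\sum_x\omega_x\big(\Pi_x(\Gamma)-1\big).
$$

**Algorithm 1: $\mathrm{Connect}(v,v',\omega)$**

1. If $v$ and $v'$ lie in consecutive layers, minimize $S_\omega$ over the edges between them and their labels, and return a minimizer. This takes one linear program per edge.
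2. Otherwise, for each vertex $v''$ in the middle layer, compute $\Gamma_1=\mathrm{Connect}(v,v'',\omega)$. Then compute $\Gamma_2=\mathrm{Connect}(v'',v',\omega')$ with $\omega'_x=\omega_x\Pi_x(\Gamma_1)$.
3. Return the concatenation $\Gamma_1\Gamma_2$ with the smallest $S_\omega$. Report failure if there is no candidate.

**Lemma 3 (Load Control).** If some labelled path from $v$ to $v'$ has total load at most $1$ in every coordinate, then $\mathrm{Connect}$ with unit weights returns one with total load at most $T(T+1)$ in every coordinate.

We run $\mathrm{Connect}$ from the source to every last-layer vertex supported on $\star$, and list the resulting policies.

**Theorem 1 (Covering Value Distributions).** Fix $\alpha,\varepsilon\in(0,1]$. Under Assumptions 1–3, a deterministic algorithm computes a list $\mathcal L$ of $N^{O(1)}$ relay policies such that
$$
\sup_{\pi\ \mathrm{Markov}}\ \min_{\hat\pi\in\mathcal L}\ w_2(\mu^\pi,\mu^{\hat\pi})\le\frac{\varepsilon}{\sqrt n}.
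$$
Its running time is $\exp((\log N)^{O(1)})$, where the implied constants depend only on $\alpha$ and $\varepsilon$.

If only the means and standard deviations must agree within $\varepsilon/\sqrt n$, a list can be computed in time $\exp((\varepsilon^{-1}\log N)^{O(1)})$, where the constant depends only on $\alpha$.

## 5. Policy Optimization with General Objectives

The list does not depend on an objective, so it can be reused.

**Corollary 1.** In the setting of Theorem 1, every $f$ that is $\lambda$-Lipschitz in $w_2$ satisfies
$$
\max_{\hat\pi\in\mathcal L}f(\mu^{\hat\pi})\ \ge\ \sup_{\pi\ \mathrm{Markov}}f(\mu^\pi)-\frac{\lambda\varepsilon}{\sqrt n}.
$$
For quantiles $q_\tau$ and levels $0<\tau<\tau+\beta<1$,
$$
\max_{\hat\pi\in\mathcal L}q_{\tau+\beta}(\mu^{\hat\pi})\ \ge\ \sup_{\pi\ \mathrm{Markov}}q_\tau(\mu^\pi)-\frac{\varepsilon}{\sqrt{\beta n}}.
$$

*Proof.* The first claim is immediate. For the second, recall that $w_2$ is the $L^2$ distance between quantile functions. Their difference is at least $q_\tau(\mu^\pi)-q_{\tau+\beta}(\mu^{\hat\pi})$ throughout $(\tau,\tau+\beta)$. ∎

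The first claim covers mean plus or minus a multiple of the standard deviation, upper and lower CVaR, exponential risk, and the expectation of any Lipschitz utility.

To select from the list, evaluate each policy by backward induction on sampled models. On $[0,1]$, $w_2^2$ is at most the uniform distance between distribution functions. Polynomially many samples therefore estimate every listed distribution within $\varepsilon/\sqrt n$ with high probability.

Markov policies are the class considered by Luis et al. (2023b). For many objectives, a larger comparison class changes only a lower-order term.

**Proposition 1.** Under Assumptions 1–3, let $f$ be $\lambda$-Lipschitz in $w_2$ on compactly supported laws. Suppose that shifting a law by $t$ adds $t$ to $f$. Then the supremum of $f(\mu^\pi)$ over history-dependent policies exceeds its supremum over Markov policies by at most $18\lambda^2/(n+1)$.

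Two natural strengthenings of Corollary 1 are NP-hard.

**Theorem 2 (Hardness).** Let $f$ be mean plus standard deviation. Consider instances satisfying Assumptions 1–3, with at most six steps and all uncertain rows $\mathrm{Beta}(1,1)$. The following tasks are NP-hard:

1. Finding a Markov policy within $10^{-4}$ of the best Markov policy.
2. Finding a relay policy within $N^{-2}$ of the best Markov policy.

In particular, the output in Theorem 1 cannot be made Markov unless NP has quasi-polynomial algorithms.

## 6. Conclusions

For acyclic MDPs with bounded returns and independent Dirichlet rows whose parameters are bounded below, every Lipschitz objective of the value distribution admits a quasi-polynomial approximation scheme against Markov policies. The construction tracks polylogarithmically many random quantities at a time and treats the remaining steps in the mean model.

We do not know whether polynomial time is possible for fixed accuracy. Our proof does not cover cycles, dependent rows, or Dirichlet parameters as small as $1/N$. It also does not remove the $O(1/n)$ term against history-dependent policies.

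## Appendix A. Theory Proofs

Lemmas 4–6, used below, are proved in Section A.1.

**Proof of Lemma 1.** A *visibility scheme* assigns a threshold $t(j)$ to each row. Row $j$ is visible from $i$ if $t(j)\le i<j$. Follow the Markov policy, and mark a visited row exactly when it is visible from the last mark, starting with row $0$.

This defines a relay policy. Its width is at most the largest number of rows visible from one row, because a row after $i$ that is visible from $i'\le i$ is also visible from $i$.

Lowering thresholds only adds marks. Indeed, by induction along a trajectory, the last mark is at least as late as before. We can therefore combine schemes by taking the minimum of their thresholds. This adds their width bounds and increases no $u_x$.

Fix a nonempty set $\mathcal B$ of rows. Put $\kappa=4/\delta$ and $\Delta(i,j)=|\mathcal B\cap(i,j]|$, and draw independent uniform variables $\Theta_j\in[0,1]$. Make $j\in\mathcal B$ visible from $i<j$ when
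$$
\Theta_j\,\Delta(i,j)\le\kappa,
$$
and make all other rows invisible.

The number of rows visible from $i$ is a sum of independent indicators with mean at most $\kappa(1+\ln N)$. Chernoff's bound shows that it exceeds $6\kappa(1+\ln N)$ with probability at most $2^{-6\kappa(1+\ln N)}<1/(4N)$.

Now fix a trajectory and reveal the $\Theta_j$ along it. At a visited $j\in\mathcal B$ with last mark $i$, the conditional probability of marking is $\min\{1,\kappa/\Delta(i,j)\}$. Thus, conditionally,
$$
\Pr(j\text{ unmarked})\le\kappa^{-1}\Delta(i,j)\Pr(j\text{ marked}).
$$
The distances between consecutive marks sum to at most $|\mathcal B|$. Summing and averaging over trajectories gives $\mathbb E\sum_{j\in\mathcal B}u_j\le\delta|\mathcal B|/4$.

By Markov's inequality and a union bound, some scheme meets all the visibility bounds and has $\sum_{j\in\mathcal B}u_j\le\delta|\mathcal B|/2$. Fewer than half of the rows in $\mathcal B$ then have $u_j>\delta$. Start with all rows, repeat on the rows that remain, and combine the at most $T$ schemes obtained. ∎

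**Proof of Lemma 2.** Let $\tau$ range over partial trajectories, including their marks, that end with the choice of a row $x$ and its mark. Write $D_\tau$ and $\tilde D_\tau$ for their probabilities under the true and reduced dynamics. Both depend only on rows before $x$, and they have the same mean $d_\tau$.

Let $V_\tau(y)$ be the expected total return under the true dynamics, given $\tau$ and successor $y$. It depends only on rows after $x$. Put
$$
\sigma_\tau^2=\mathbb E\big[((P_x-\bar p_x)V_\tau)^2\big].
$$
This vanishes at known rows. At Dirichlet rows, the covariance formula gives $\sigma_\tau^2=\mathbb E[\operatorname{Var}_{P_x}V_\tau]/n_x$.

For fixed $P$, the law of total variance gives
$$
\sum_\tau D_\tau\operatorname{Var}_{P_x}V_\tau\le\operatorname{Var}(Z\mid P)\le\tfrac14 ,
$$
where the sum runs over all rows and their partial trajectories. Taking expectations and using independence,
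$$
\sum_\tau d_\tau\sigma_\tau^2\le\frac1{4n}. \tag{4}
$$

Let $V^{(x)}$ be the value when unmarked steps at rows up to $x$ use $\bar p$ and all other steps use $P$. Then $V^{(0)}=V$ and $V^{(L)}=\tilde V$. Values are affine in $P_x$, so
$$
V^{(x)}=A_x+R_x,\qquad V^{(x-1)}=A_x+R_x+U_x.
$$
Here $A_x$ does not depend on $P_x$. The terms $R_x$ and $U_x$ are the sums of $\tilde D_\tau(P_x-\bar p_x)V_\tau$ over the marked and unmarked visits to $x$, respectively.

Given all other rows, $U_x$ has mean zero. Hence $\mathbb E[\psi'(A_x)U_x]=0$, and Taylor's formula yields
$$
|\mathbb E\psi(V^{(x-1)})-\mathbb E\psi(V^{(x)})|\le\mathbb E|R_xU_x|+\tfrac12\mathbb EU_x^2. \tag{5}
$$

To bound $U_x$, apply Minkowski's inequality conditionally on the earlier rows. Then apply Lemma 4 to the variable that equals $\sigma_\tau$ on each unmarked visit $\tau$ to $x$ and zero otherwise. Finally, apply Hölder's inequality. With $q=2/(1+c)$ and sums over these visits,
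$$
\mathbb EU_x^2
\le\mathbb E\Big(\sum_\tau\tilde D_\tau\sigma_\tau\Big)^2
\le\Big(\sum_\tau d_\tau\sigma_\tau^q\Big)^{2/q}
\le u_x^{c}\sum_\tau d_\tau\sigma_\tau^2.
$$
The same bound holds for $R_x$, with sums over marked visits and $1$ in place of $u_x$. By (4),
$$
\sum_x\mathbb EU_x^2\le\frac{\delta^c}{4n},\qquad\sum_x\mathbb ER_x^2\le\frac1{4n}.
$$
Summing (5) and applying Cauchy–Schwarz proves the first claim. The means agree because $\mathbb EU_x=0$.

Averaging a $1$-Lipschitz function over windows of half-width $t$ changes it by at most $t/2$ and makes its derivative $1/t$-Lipschitz. Therefore $w_1(V,\tilde V)\le t+\delta^{c/2}/(2nt)$. Optimizing $t$ finishes the proof. ∎

**Proof of Lemma 3.** Put $c_t=1/(T+1-t)$ for $0\le t\le T$. Suppose that $v$ and $v'$ are at most $2^t$ layers apart and are joined by a labelled path with total load $\bar z\le1$. We show that, for all $\omega\ge0$, the returned path satisfies
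$$
S_\omega(\Gamma)\le c_t\langle\omega,\bar z\rangle.
$$
For one edge, this follows from $S_\omega=c_0\langle\omega,z\rangle$.

Otherwise, split the comparison path at its middle vertex, with loads $\bar z_1$ and $\bar z_2$. The two recursive calls for that vertex give
$$
\begin{aligned}
S_\omega(\Gamma_1)&\le c_{t-1}\langle\omega,\bar z_1\rangle,\\
S_{\omega'}(\Gamma_2)&\le c_{t-1}\langle\omega',\bar z_2\rangle
\le c_{t-1}\langle\omega,\bar z_2\rangle+c_{t-1}S_\omega(\Gamma_1).
\end{aligned}
$$
The last step uses $\bar z_2\le1$. The induction closes because $S_\omega(\Gamma_1\Gamma_2)=S_\omega(\Gamma_1)+S_{\omega'}(\Gamma_2)$ and $c_{t-1}(1+c_{t-1})\le c_t$.

For unit weights and $t=T$, we obtain $\Pi_x(\Gamma)\le1+L\le2^T$. Since $1+u\ge2^u$ on $[0,1]$, the total load at $x$ is at most $T(T+1)$. ∎

**Proof of Theorem 1.** Let $k\ge2$ and a rational $\delta_0\in(0,1]$ be parameters. Set $\delta=\delta_0/(2T(T+1))$, and take $K=O(\delta_0^{-1}\log^4N)$ from Lemma 1.

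*Rounding.* Consider a labelled path through all layers, and its relay policy. Every product of consecutive matrices $M_\ell$ has entries in $[0,1]$, since these are probabilities or expected partial returns. All rounding is downward, so $0\le\hat m^{(l)}\le m^{(l)}\le1$.

The vectors have dimension at most $N+1$. One rounded update differs from the exact update of the same tensor by at most $(1+k(N+1)^k)\zeta$ per entry. Propagating this defect through the later exact updates multiplies its largest entry by at most $(N+1)^k$. Summing over the legs gives, at every layer,
$$
0\le m^{(l)}-\hat m^{(l)}\le\eta:=N^{O(k)}\zeta. \tag{6}
$$
We require $\eta\le\delta_0/(2N)$.

*Finding a matching policy.* Fix a Markov policy $\pi$ and mark it by Lemma 1, which leaves its value unchanged. Rounding its outputs down produces a labelled path. By (1) and (6), this path has total load at most $1$.

Lemma 3 returns a path with the same endpoint, defining a listed policy $\hat\pi$. Again by (1) and (6), the unmarked probabilities of $\hat\pi$ are at most
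$$
T(T+1)\delta+N\eta\le\delta_0.
$$
Both policies are therefore $\delta_0$-light, and the first $k$ moments of their reduced values differ by at most $\eta$.

*Accuracy.* Lemmas 2, 5 and 6 give
$$
\sqrt n\,w_1(\mu^\pi,\mu^{\hat\pi})\le4\delta_0^{c/4}+O(k^{-1/2})+N^{O(k)}\eta. \tag{7}
$$
When the right side is at most one, the means differ by at most $1/\sqrt n$, so Lemma 5 gives $\sqrt n\,w_4=O(1)$. Hölder's inequality for quantile functions gives $w_2\le w_1^{1/3}w_4^{2/3}$.

It thus suffices to make (7) a small constant times $\varepsilon^3$. We can do so with $k=O(\varepsilon^{-6})$, a constant $\delta_0$ depending on $\alpha$ and $\varepsilon$, and $\zeta=N^{-O(1)}$.

*Running time.* The number $G$ of vertices and edges satisfies
$$
\log G=O\big(k(K+2)^k\log(N/\zeta)\big).
$$
There are at most $(1+1/\zeta)^k$ endpoints. Each call to $\mathrm{Connect}$ solves at most $(2G)^{T+1}$ linear programs.

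We choose vertex solutions, whose bit lengths are polynomial regardless of $\omega$. Each weight is a product of at most $N$ factors of polynomial length. The total time is therefore $\exp(O((\log N)^{4k+2}))$.

*Two moments.* Take $k=2$. The means of $V^\pi$ and $V^{\hat\pi}$ differ by at most $\eta$. By Lemma 2 with $\psi(t)=t^2/2$, their variances differ by at most $2\delta_0^{c/2}+3\eta$.

Choose $\delta_0\le(\varepsilon^2/4)^{2/c}$ and $\eta\le\min\{\delta_0/(2N),\varepsilon^2/(6N)\}$, each within a constant factor of its bound. Standard deviations differ by at most the square root of the difference of variances, which gives the required accuracy. The same count of linear programs gives the stated time. ∎

**Proof of Proposition 1.** Put $\rho=1/(n+1)$. The shift property forces $\lambda\ge1$. Let $v$ be the optimal value function of the mean model, and for $x=(s,a)$ define
$$
g_x=v(s)-r_x-\bar p_xv\ge0,\qquad \xi_x=(P_x-\bar p_x)v.
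$$
For any policy, let $D_x$ be its probability of visiting $x$ given $P$, and put $d_x=\mathbb ED_x$. Telescoping gives
$$
V^\pi=v(s_0)+\sum_xD_x(\xi_x-g_x).
$$
Let $\Lambda_d$ be this expression with $d$ in place of $D$, and let $F(d)$ be $f$ applied to its law. The possible vectors $d$ form a polytope, and each is realized by a Markov policy. Hence a Markov policy attains $F^*=\max_dF(d)$.

In the mean model, accumulated reward plus $v$ is a supermartingale $X_h\in[0,1]$. Summing the increments of $(1-X_h)^2$ shows that, from any starting state and under any policy,
$$
\sum_xd_x\mathbb E\xi_x^2\le\rho\sum_xd_x\operatorname{Var}_{\bar p_x}v\le\rho. \tag{8}
$$
The terms $(D_x-d_x)\xi_x$ are orthogonal, and Lemma 4 gives $\operatorname{Var}D_x\le\rho d_x$. Let $W$ be the sum of the gaps $g_x$ along the trajectory. Using (8), and Lemma 4 for $W$,
$$
\|V^\pi-\Lambda_d\|_2\le\rho+\sqrt\rho\,\|W\|_2. \tag{9}
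$$

In the mean model, the expected remaining sum of gaps, given the history and the current action, is always at most one. Stop at the first step where it exceeds $\theta=4\lambda\sqrt\rho$, and let $p$ be the probability of stopping. Write $W=W'+W''$, where $W'$ collects the gaps before that step.

Then $\mathbb EW'\le\theta$ and $\Delta:=\mathbb EW''\ge p\theta$. The square of a nonnegative sum is at most twice the sum of each term times the tail starting at that term. Conditioning on each step gives
$$
\mathbb EW'^2\le2\theta^2,\qquad \mathbb EW''^2\le2\Delta.
$$

Modify the policy to act optimally for the mean model from the stopping step onward. This removes $\Delta$ from the expected sum of gaps. The old and new visit probabilities from that step onward have entries at most $p$. By (8), each contributes a random term of $L^2$ norm at most $p\sqrt\rho$ to $\Lambda$. Therefore
$$
F^*-F(d)\ge\Delta-2\lambda p\sqrt\rho\ge\Delta/2.
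$$
Substituting into (9),
$$
|f(\mu^\pi)-F(d)|
\le7\lambda^2\rho+2\lambda\sqrt{\rho(F^*-F(d))}
\le9\lambda^2\rho+\tfrac12(F^*-F(d)).
$$
Every policy thus scores at most $F^*+9\lambda^2\rho$. A Markov maximizer of $F$ scores at least $F^*-9\lambda^2\rho$. ∎

**Proof of Theorem 2.** A *coin* is a state that leads to reward one with an independent $\mathrm{Beta}(1,1)$ probability, and to reward zero otherwise. In both constructions, every policy has mean value $1/2$.

*Part 1.* By Håstad (2001), it is NP-hard to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $m/9$ clauses.

For each clause, introduce a fresh variable $z$. Replace the clause by the disjunction of its positive literals with $z$, and the disjunction of its negative literals with $\neg z$. This gives $m$ positive and $m$ negative clauses. It preserves both satisfiability and the bound of $m/9$ violations.

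The MDP has two coins, $c_+$ and $c_-$, and the following transitions.

- The initial row leads to $s_+$ with probability $X\sim\mathrm{Beta}(1,1)$, and otherwise to $s_-$.
- From $s_\pm$, a known row leads to $c_\pm$ with probability $3/4$, and otherwise to a uniformly random clause of that sign.
- At a clause, the agent chooses one of its variables. At a variable, it chooses $c_+$ (true) or $c_-$ (false).

Let $\beta_\pm$ be the probability of reaching the opposite coin from a uniformly random clause of sign $\pm$, and put $\beta=\beta_++\beta_-$. The probability $Q$ of reaching $c_+$ satisfies
$$
Q-\tfrac12=(X-\tfrac12)(1-\beta/4)+(\beta_--\beta_+)/8.
$$
Using $\beta^2\le2\beta$ and $(\beta_+-\beta_-)^2\le\beta$,
$$
\operatorname{Var}V=\frac1{24}+\frac16\,\mathbb E(Q-\tfrac12)^2\le\frac1{18}-\frac{\beta}{384},
$$
with equality at $\beta=0$.

A satisfying assignment gives a Markov policy with $\beta=0$. Conversely, round a Markov policy to its more likely choice at each variable. Each violated clause leads to the opposite coin with probability at least $1/2$, so $\beta\ge1/18$ in the unsatisfiable case.

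The optimal standard deviations in the two cases differ by more than $3\cdot10^{-4}$. A returned policy can be evaluated from the formula above, so it distinguishes the cases.

*Part 2.* We reduce from exact cover by triples (Garey and Johnson, 1979), with $3m$ elements. The agent moves to a uniformly random element and chooses a triple containing it. Each triple is a separate coin.

If $d_A$ is the probability of reaching triple $A$, then $\operatorname{Var}V=\sum_Ad_A^2/12$. This is convex in the choice probabilities, so its maximum over all policies is attained by deterministic choices.

For such choices, $d_A=n_A/(3m)$ with $n_A\in\{0,1,2,3\}$ and $\sum_An_A=3m$. The sum $\sum_An_A^2$ equals $9m$ for an exact cover and is at most $9m-2$ otherwise. The resulting gap in standard deviation is $\Omega(m^{-3/2})$, which exceeds $2N^{-2}$ for large $m$. ∎

### A.1 Supporting Lemmas

**Lemma 4.** There is $c=c(\alpha)\in(0,1)$ such that the following holds with $q=2/(1+c)$. For any function $W$ of the trajectory, under the true or reduced dynamics,
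$$
\|\mathbb E[W\mid P]\|_2\le\|W\|_q,
\qquad
\operatorname{Var}\mathbb E[W\mid P]\le\frac{\operatorname{Var}W}{n+1}.
$$

*Proof.* Consider one Dirichlet row, and take norms of functions $\phi$ under $\bar p_x$. The covariance formula gives
$$
\mathbb E|(P_x-\bar p_x)\phi|^2=\frac{\operatorname{Var}_{\bar p_x}\phi}{n_x+1}\le\frac{\|\phi\|_2^2}{1+2\alpha}.
$$
Also $\operatorname{Var}P_x(y)\le\bar p_x(y)^2/\alpha$, so Minkowski's inequality bounds the same expectation by $\|\phi\|_1^2/\alpha$. The Riesz–Thorin theorem yields
$$
\mathbb E|(P_x-\bar p_x)\phi|^2\le\alpha^{-c}(1+2\alpha)^{-(1-c)}\|\phi\|_q^2.
$$
Choose $c>0$ so that this coefficient is at most $q-1=(1-c)/(1+c)$. This is possible because the inequality is strict at $c=0$. For $\alpha\ge1$, the value $c=1/3$ works.

The convexity inequality of Ricard and Xu (2016) states that, for $1<q\le2$,
$$
(\bar p_x\phi)^2+(q-1)\|\phi-\bar p_x\phi\|_q^2\le\|\phi\|_q^2.
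$$
Applying the previous bound to $\phi-\bar p_x\phi$ gives $\|P_x\phi\|_2\le\|\phi\|_q$. This also holds for known rows. By Minkowski's integral inequality, the tensor product of these operators is again a contraction from $L^q$ to $L^2$.

Draw $Y_x\sim P_x$, independently given $P$, and use $Y_x$ whenever the trajectory calls $P_x$. The trajectory is a function of $Y$ and of randomness independent of $(P,Y)$. Apply the product inequality to $\mathbb E[W\mid Y]$ and use Jensen's inequality. This proves the first claim.

Each row operator preserves constants and maps centered functions to centered functions, with norm at most $(n+1)^{-1/2}$. Their tensor product has the same norm bound on centered functions, which proves the second claim. ∎

The next proof uses an exponential-moment recursion in the spirit of O'Donoghue (2021).

**Lemma 5.**,  For every relay policy, $X\in\{V,\tilde V\}$, and real $\lambda$,
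$$
\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{4\lambda^2/n}.
$$
Consequently, $\|X-\mathbb EX\|_k=O(\sqrt{k/n})$ with an absolute constant.

*Proof.* Suppose $0<\lambda\le n/4$, and put $t=4\lambda/n$. We first show that every $\phi$ with values in $[0,1]$ satisfies
$$
\lambda^{-1}\log\mathbb Ee^{\lambda P_x\phi}\le t^{-1}\log\bar p_xe^{t\phi}. \tag{10}
$$
With $\bar p_x$ in place of $P_x$, this is Jensen's inequality.

For a Dirichlet row, center $\phi$ and put $\sigma^2=\bar p_x\phi^2$. Represent $P_x$ by normalized independent Gamma variables. Their sum has mean $n_x$ and is independent of $P_x$, so Jensen's inequality gives
$$
\mathbb Ee^{\lambda P_x\phi}\le\prod_y\big(1-\lambda\phi(y)/n_x\big)^{-\alpha_{x,y}}\le e^{\lambda^2\sigma^2/n}.
$$
Here we used $-\log(1-z)\le z+z^2$ for $|z|\le1/2$. On the other side, $e^z\ge1+z+z^2/3$ for $|z|\le1$ gives $\log\bar p_xe^{t\phi}\ge t^2\sigma^2/4$. This proves (10).

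For a partial trajectory $\tau$, let $X_\tau$ be the conditional expected total return under the dynamics defining $X$. Put $g(\tau)=t^{-1}\log\mathbb E[e^{tZ}\mid\tau]$ in the mean model. We claim that $\mathbb Ee^{\lambda X_\tau}\le e^{\lambda g(\tau)}$, and argue backward from complete trajectories.

At an action choice, the claim follows from Hölder's and Jensen's inequalities. At a transition, the continuation values are independent of $P_x$. Hölder's inequality conditional on $P_x$, followed by (10), gives the claim.

At the start, Hoeffding's lemma gives $g\le\mathbb EX+t/8$, which proves the bound for $\lambda\le n/4$. For larger $\lambda$ it follows from $X-\mathbb EX\le1$. For negative $\lambda$, replace $Z$ by $1-Z$. ∎

**Lemma 6.** Let $X,X'\in[0,1]$ satisfy the bound of Lemma 5. If their first $k\ge2$ moments differ by at most $\eta\le n^{-1/2}$, then
$$
\sqrt n\,w_1(X,X')\le O(k^{-1/2})+N^{O(k)}\eta.
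$$

*Proof.* Put $Y=\sqrt n(X-\mathbb EX)$ and $Y'=\sqrt n(X'-\mathbb EX)$. Choose $A=O(\sqrt k)$ with $A\ge1$ such that both have $L^k$ norm at most $A/4$.

Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. Jackson's theorem gives a polynomial $p$ of degree at most $k$ within $2A/k$ of $\psi$ on $[-A,A]$. Outside this interval, the extremal property of Chebyshev polynomials gives $|p(y)|\le2A(2|y|/A)^k$. Thus
$$
\mathbb E|\psi(Y)-p(Y)|\le2A/k+3A\,2^{-k}=O(k^{-1/2}),
$$
and likewise for $Y'$.

The polynomial $x\mapsto p(\sqrt n(x-\mathbb EX))$ is bounded by $N^{O(k)}$ on $[0,1]$, so its coefficients are also bounded by $N^{O(k)}$. Hence $|\mathbb Ep(Y)-\mathbb Ep(Y')|\le N^{O(k)}\eta$. Taking the supremum over $\psi$ completes the proof. ∎
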